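# A Short Proof of the Iteration Bounds for Monotone Primal-Dual Interior-Point Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mizuno, Todd and Tunçel gave two path-following algorithms for linear programming that strictly improve both the primal and the dual objective value at every step, provided neither objective is constant on its feasible region. Started in the appropriate neighborhood of the central path, the algorithms reduce the duality gap from $2^t$ to $2^{-t}$ in $O(nt)$ and $O(\sqrt n\,t)$ iterations, respectively. We give a shorter, self-contained proof of this theorem for the same algorithms and parameters. It replaces their separate estimates for the two neighborhoods by one inequality, valid at every interior feasible point, which follows by comparing the coefficients of two orthogonal vectors.

**Keywords:** Linear programming, path-following algorithms, monotone objective values, iteration bounds.

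## 1 Introduction

A primal-dual path-following method reduces the difference between two objective values, but an individual step may make one of them worse. The classical analyses [KMY88, KMY89, MA89, MTY93] control only the difference. For methods that work with a single objective, monotone variants are due to Anstreicher [An86, An91] and to Mizuno and Nagasawa [MN92]. Mizuno, Todd and Tunçel [MTT92] settled the primal-dual case. They multiply the usual centering parameter $\gamma'$ by a threshold $\bar\gamma\in(0,1]$ below which both objectives improve, and prove that the usual iteration bounds survive.

The difficulty is that $\bar\gamma$ may be small, which leaves little centering to offset the second-order error of a Newton step. The central idea of [MTT92], which we keep, is that this error also carries a factor $\bar\gamma$. Their proof is the only earlier one we know. It estimates one of the two search directions at the threshold, transfers the estimate to the parameter actually used, and combines it with three bounds on the right-hand side of the Newton system. The transfer and the combination are worked out separately for each neighborhood (their Lemmas 4.3–4.5).

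We avoid this chain by a direct comparison. The scaled directions are the projections of a vector $v-\gamma'\bar\gamma w$ onto two complementary subspaces. We observe that, in the subspace that determines $\bar\gamma$, this projection is no longer than that of $\bar\gamma(w-\gamma'v)$, in which $v$ and $w$ have changed places. The single number $\rho=\|w-\gamma'v\|_2$ then controls both directions, with no assumption of proximity to the central path. The two iteration bounds correspond to $\rho^2=O(n)$ and $\rho^2=O(1)$.

Section 2 fixes the notation and assumptions, Section 3 describes the algorithms, and Section 4 proves the theorem. No result from the literature is used without proof.

## 2 Preliminaries

Let $A\in\mathbb R^{m\times n}$ have rank $m$, and let $b\in\mathbb R^m$ and $c\in\mathbb R^n$. The two problems are

$$
(P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad
(D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge 0\}.
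$$

Write $\mathcal F_0$ for the set of feasible pairs $(x,s)$ with $x>0$ and $s>0$; the vector $y$ is determined by $s$. Throughout we assume

$$
\mathcal F_0\neq\emptyset,\qquad b\ne0,\qquad c\notin\operatorname{range}(A^T). \tag{1}
$$

If either of the last two conditions fails, one objective is constant and cannot improve strictly.

Let $e$ be the all-ones vector, let $\circ$ denote the componentwise product, and put $\mu:=x^Ts/n$. For $\beta\in(0,1)$ consider the neighborhood

$$
\mathcal N:=\{(x,s)\in\mathcal F_0:\ \phi(x\circ s-\mu e)\le\beta\mu\}.
$$

It is called $\mathcal N_2(\beta)$ when $\phi(u)=\|u\|_2$, and $\mathcal N_\infty^-(\beta)$ when $\phi(u)=\max\{0,-u_1,\dots,-u_n\}$. In both cases $\phi$ is subadditive and positively homogeneous, and

$$
-u_j\le\phi(u)\le\|u\|_2\quad\text{for all } u \text{ and } j. \tag{2}
$$

At $(x,s)\in\mathcal F_0$, the Newton direction with centering parameter $\gamma$ is defined by

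$$
A\,dx=0,\qquad A^Tdy+ds=0,\qquad s\circ dx+x\circ ds=\gamma\mu e-x\circ s. \tag{3}
$$

A step of size $\alpha$ leads to $x(\alpha):=x+\alpha\,dx$ and $s(\alpha):=s+\alpha\,ds$. We put $\mu(\alpha):=x(\alpha)^Ts(\alpha)/n$.

As in [MTT92], set $v_j:=\sqrt{x_js_j/\mu}$ and $w_j:=1/v_j$, so that

$$
v^Tv=v^Tw=n. \tag{4}
$$

Let $D$ be the diagonal matrix with entries $\sqrt{x_j/s_j}$. Then $x=\sqrt\mu\,Dv$ and $s=\sqrt\mu\,D^{-1}v$. Define the scaled directions $p$ and $q$ by $dx=-\sqrt\mu\,Dp$ and $ds=-\sqrt\mu\,D^{-1}q$. If $U$ is the null space of $AD$, then (3) says that $p\in U$, $q\in U^\perp$ and $p+q=v-\gamma w$. Hence

$$
p=v_p-\gamma w_p,\qquad q=v_q-\gamma w_q, \tag{5}
$$

where the subscripts $p$ and $q$ denote orthogonal projection onto $U$ and $U^\perp$.

Finally, $v_q=0$ is equivalent to $Ax=0$, and $v_p=0$ is equivalent to $s\in\operatorname{range}(A^T)$. So the last two conditions in (1) say exactly that $v_q\ne0$ and $v_p\ne0$, which is also the standing assumption of [MTT92].

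## 3 Monotonicity

Fix $(x,s)\in\mathcal F_0$ and consider the affine functions

$$
f_P(\tau):=v_p^T(v_p-\tau w_p),\qquad f_D(\tau):=v_q^T(v_q-\tau w_q).
$$

Both are positive at $\tau=0$, and by (4) their sum is $n(1-\tau)$. So there is a smallest positive number $\bar\gamma$ at which one of them vanishes, and $\bar\gamma\le1$.

This is the threshold of [MTT92], which is defined there as the zero $\gamma_P$ of $f_P$ if that lies in $(0,1]$, and as the zero of $f_D$ otherwise. Indeed, in the first case $f_D(\gamma_P)=n(1-\gamma_P)\ge0$, so $f_D$ has no zero in $[0,\gamma_P)$. In the second case only $f_D$ can vanish at $\bar\gamma$.

**Lemma 3.1** ([MTT92]). *If $0\le\gamma<\bar\gamma$, then $c^Tdx<0<b^Tdy$.*

**Proof:** Both $f_P$ and $f_D$ are positive on $[0,\bar\gamma)$. By (3) and (5),

$$
c^Tdx=s^Tdx=-\mu\,v^Tp=-\mu f_P(\gamma),\qquad
b^Tdy=-x^Tds=\mu\,v^Tq=\mu f_D(\gamma).\qquad\square
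$$

The method of [MTT92] takes a parameter $\gamma'\in(0,1)$, a precision $t\ge1$, and a starting pair $(x,s)\in\mathcal N$ with $x^Ts\le2^t$.

**Algorithm.** While $x^Ts>2^{-t}$:

1. Compute $\bar\gamma$ at $(x,s)$, and solve (3) with $\gamma:=\gamma'\bar\gamma$.
2. Find the largest $\alpha\in(0,1]$ with $(x(\alpha),s(\alpha))\in\mathcal N$.
3. Replace $(x,s)$ by $(x(\alpha),s(\alpha))$.

*Algorithm I* uses $\mathcal N_\infty^-(\beta)$ and a constant $\gamma'$. *Algorithm II* uses $\mathcal N_2(\beta)$ and $\gamma'=1-\delta/\sqrt n$ for a constant $\delta>0$; here the requirement $\gamma'>0$ means $n>\delta^2$.

In [MTT92] the step is taken from $(0,1)$. We include the endpoint so that the maximum always exists. The proof covers either convention, since it uses only that the step is at least an explicit admissible value $\hat\alpha<1$.

## 4 Analysis

We begin with the standard step-size calculation (see [MTY93] or [Wr97, Chapter 5]), written for both neighborhoods at once.

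**Lemma 4.1.** *Let $(x,s)\in\mathcal N$, $\gamma\in(0,1)$ and $\alpha\in[0,1]$. Then $\mu(\alpha)=(1-\alpha+\alpha\gamma)\mu$. If also $\alpha\|p\circ q\|_2\le\beta\gamma$, then $(x(\alpha),s(\alpha))\in\mathcal N$.*

**Proof:** By (3),

$$
x(\alpha)\circ s(\alpha)=(1-\alpha)\,x\circ s+\alpha\gamma\mu e+\alpha^2\mu\,p\circ q .
$$

Averaging the components gives the formula for $\mu(\alpha)$, because $p^Tq=0$. Under the additional hypothesis,

$$
\begin{aligned}
\phi\big(x(\alpha)\circ s(\alpha)-\mu(\alpha)e\big)
&=\phi\big((1-\alpha)(x\circ s-\mu e)+\alpha^2\mu\,p\circ q\big)\\
&\le(1-\alpha)\beta\mu+\alpha\beta\gamma\mu=\beta\mu(\alpha).
\end{aligned}
$$

By (2), this implies $x_j(\alpha)s_j(\alpha)\ge(1-\beta)\mu(\alpha)>0$ for all $j$. The same holds for every shorter step, so no component passes through zero, and $x(\alpha),s(\alpha)>0$. The equality constraints are preserved by (3). $\square$

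Every step $\alpha\in[0,1]$ that ends in $\mathcal N$ satisfies $x_j(\alpha)s_j(\alpha)\ge(1-\beta)\gamma\mu$ for all $j$. These steps therefore form a closed set, and the maximum in the algorithm is attained.

The next lemma is the main step. It does not involve a neighborhood.

**Lemma 4.2.** *Let $(x,s)\in\mathcal F_0$, $\gamma'\in(0,1)$, $\gamma=\gamma'\bar\gamma$ and $\rho:=\|w-\gamma'v\|_2$. Then*

$$
\|p\circ q\|_2\le\bar\gamma\,\rho\,(1+2\rho).
$$

**Proof:** The claim is symmetric in $U$ and $U^\perp$, so suppose that $f_P(\bar\gamma)=0$. This means that $z:=\bar\gamma w_p-v_p$ is orthogonal to $v_p$. Compare the two orthogonal decompositions

$$
\begin{aligned}
p&=(1-\gamma')\,v_p-\gamma' z,\\
\bar\gamma\,(w_p-\gamma'v_p)&=(1-\gamma)\,v_p+z .
\end{aligned}
$$

Since $0<\gamma\le\gamma'<1$, each coefficient in the first line is at most the one below it in absolute value. Therefore

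$$
\|p\|_2\le\bar\gamma\,\|w_p-\gamma'v_p\|_2\le\bar\gamma\rho. \tag{6}
$$

Next, $w-v$ is orthogonal to $v$ by (4), so

$$
\rho^2=\|w-v\|_2^2+(1-\gamma')^2n. \tag{7}
$$

Thus $v_j$ and $w_j$ differ by at most $\rho$. They are positive with product $1$, so both lie in $(0,1+\rho]$, and hence $|v_j-\gamma w_j|\le1+\rho$. From $q=(v-\gamma w)-p$ and (6) we get $\|q\|_\infty\le1+2\rho$. Now use $\|p\circ q\|_2\le\|p\|_2\|q\|_\infty$. $\square$

**Theorem 4.1** ([MTT92, Theorem 4.1]). *Assume (1), and let $\beta\in(0,1)$ and $\delta>0$ be constants. Let $t\ge1$, and let the starting pair lie in the algorithm's neighborhood and have duality gap at most $2^t$.*

*(a) Algorithm I, with any constant $\gamma'\in(0,1)$, stops after $O(nt)$ iterations.*

*(b) Algorithm II, with $\gamma'=1-\delta/\sqrt n\in(0,1)$, stops after $O(\sqrt n\,t)$ iterations.*

*In both algorithms, every iteration strictly decreases $c^Tx$ and strictly increases $b^Ty$.*

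**Proof:** Since $\gamma=\gamma'\bar\gamma<\bar\gamma$, the last assertion follows from Lemma 3.1.

In either neighborhood $v_j^2\ge1-\beta$, that is, $w_j^2\le1/(1-\beta)$. For Algorithm I, (4) gives

$$
\rho^2=\|w\|_2^2-\gamma'(2-\gamma')n\ \le\ R:=\frac n{1-\beta}.
$$

For Algorithm II, we have $w-v=w\circ(e-v\circ v)$ and $\|e-v\circ v\|_2\le\beta$, so (7) gives

$$
\rho^2\ \le\ R:=\frac{\beta^2}{1-\beta}+\delta^2 .
$$

In both cases $\rho(1+2\rho)\le1+3R$. Put

$$
\hat\alpha:=\frac{\beta\gamma'}{1+3R}\in(0,1).
$$

Lemma 4.2 gives $\hat\alpha\|p\circ q\|_2\le\beta\gamma'\bar\gamma=\beta\gamma$. By Lemma 4.1, every step has size at least $\hat\alpha$. As $\gamma\le\gamma'$, it multiplies the duality gap by at most $1-\hat\alpha(1-\gamma')$. The gap therefore falls to $2^{-t}$ within

$$
\left\lceil\frac{(2\ln2)\,(1+3R)\,t}{\beta\gamma'(1-\gamma')}\right\rceil \tag{8}
$$

iterations.

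In (a), $R=O(n)$ and $\gamma'$ is constant, so (8) is $O(nt)$. In (b), $R$ is constant and $1-\gamma'=\delta/\sqrt n$. Moreover $\gamma'\ge1-\delta/\sqrt{\lfloor\delta^2\rfloor+1}$, a positive constant. So (8) is $O(\sqrt n\,t)$. $\square$

## 5 Concluding remarks

Two ingredients of Lemma 4.2 come from [MTT92]. The orthogonality of $z$ and $v_p$ is the starting point of their Lemma 4.3. Their Lemma 4.5(b) pairs $\|p\|_2$ with $\|q\|_\infty$ and estimates the latter from $q=(v-\gamma w)-p$. What is added here is the comparison (6), made directly at the parameter the algorithm uses, and the observation that the same number $\rho$ bounds the components of $q$. Together they make Lemma 4.2 a replacement for their Lemmas 4.3, 4.4(a), 4.4(b), 4.5(a) and 4.5(b).

The count (8) uses only the properties of $\phi$ listed in Section 2 and a bound $\rho^2\le R$ on $\mathcal N$. It therefore also holds for $\phi=\|\cdot\|_\infty$ with $R=n/(1-\beta)$, and for $\mathcal N_2(\beta)$ with any $\gamma'\in(0,1)$ and $R=\beta^2/(1-\beta)+(1-\gamma')^2n$.
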